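\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\W}{\widehat{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Stage weights for Radau IIA time-stepping:\\
operator monotone profiles and sharp error growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which stage weights make the Radau IIA time derivative coercive for every number of stages $s$. Let $b_i$ and $c_i$ be the Radau weights and nodes, and let $\kappa$ be continuous and positive on $(0,1]$. The weights $b_i\kappa(c_i)$ have this property if and only if $\kappa$ is nonconstant and nonincreasing and $t\kappa(t)$ is operator monotone on $(0,1)$. Exponential weights are thus excluded, and we prove that those recently proposed for preconditioning the time-dependent Stokes equations fail for every $s\ge11$. By optimizing over reciprocals of affine functions we then find, in closed form and for every $s\ge2$, the sharp error growth function of Radau IIA under a one-sided Lipschitz condition. For $x<1/2$ it tends to $(1-2x)^{-1/2}$ as $s\to\infty$, whereas the exact flow has the factor $e^x$. The error growth functions of all Gauss methods are obtained as well.
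\end{abstract}

\section{Introduction}

We study the weights by which the stage equations of a Radau IIA Runge--Kutta (RK) method may be multiplied to obtain a coercive problem. Let $\A$ be the RK matrix of the $s$-stage method, with nodes $0<c_1<\dots<c_s=1$ and quadrature weights $b_i$. For the time-dependent Stokes equations with viscosity $\nu$ and time step $\Delta t=1/\tau$, multiplying stage $i$ by $\hat w_i>0$ leads to the velocity form
\begin{equation}\label{eq:form}
 \boldsymbol a(\boldsymbol u,\boldsymbol v)=\sum_{i=1}^s\hat w_i\Big[\tau\sum_{j=1}^s(\A^{-1})_{ij}(U_j,V_i)+\nu(\nabla U_i,\nabla V_i)\Big].
\end{equation}
We call $\W=\diag(\hat w_1,\dots,\hat w_s)$ \emph{admissible} if $\W\A^{-1}+\A^{-T}\W$ is positive definite.

Henr\'iquez, Lee, and Rhebergen \cite{HLR} show that admissible weights yield parameter-robust, field-of-values equivalent preconditioners with one block per stage. They take for $\hat w_i$ the weights of the Radau quadrature rule for $e^{-t}\,dt$. This is a natural choice, because any decreasing weight makes the exact time derivative coercive. Their computations show that it is admissible for $2\le s\le7$, but not for $s=8,9,10$. We ask what causes this breakdown, and which weights survive for all $s$.

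One admissible choice is classical: $\hat w_i=b_i/c_i$, see Dekker \cite{Dekker} and \cite[Section IV.14]{HW}. The weight $1/t$ also appears in the analysis of discontinuous Galerkin time-stepping \cite{AM}, as do linear and exponential weights \cite{Gomez}. We know of no earlier description of all the possibilities.

Diagonal weights also govern nonlinear stability, through the $(k,l)$-algebraic stability of Burrage and Butcher \cite{BB}. The object of interest there is the error growth function $\varphi_s(x)$. This is the best one-step Lipschitz constant of the method over all problems with one-sided Lipschitz constant $x/\Delta t$. Hairer and Zennaro \cite{HZ} characterize it as the value of an optimization problem and prove that it is superexponential; see also \cite{HWvN}. Closed forms for the Radau IIA and Gauss methods with $s\le2$ are given in \cite[Section IV.12]{HW}, and we are not aware of any for general $s$. Burrage \cite{Burrage} studied the behavior near $x=0$ for methods of high order. We could not consult the full text of that work, which may contain special cases of our formulas.

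In this paper we first identify admissibility with the positivity of a Loewner matrix. It follows that, for continuous positive $\kappa$, the weights $b_i\kappa(c_i)$ are admissible for all $s$ exactly when $\kappa$ is nonconstant and nonincreasing and $t\kappa(t)$ is operator monotone (Theorem~\ref{thm:char}). Operator monotonicity is forced on every limit of admissible weights, however they are constructed (Theorem~\ref{thm:rigid}). The profile $e^{-\theta t}$ loses admissibility at $\theta\sim4/s$, and the weights of \cite{HLR} fail for all $s\ge11$ (Theorem~\ref{thm:exp}).

We next turn to error growth. The admissible profiles are mixtures of reciprocals of affine functions, and a single such reciprocal turns out to give the exact value of $\varphi_s$ for Radau IIA (Theorem~\ref{thm:radau}). A similar argument applies to the Gauss methods (Theorem~\ref{thm:gauss}).

The material is arranged as follows. Section~\ref{s:loewner} contains two algebraic identities. Admissible weights are treated in Section~\ref{s:weights} and error growth in Section~\ref{s:growth}. Section~\ref{s:examples} gives examples, and two longer calculations are left to the appendices.

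\section{Stage weights and Loewner matrices}\label{s:loewner}

Let $\Pol_k$ be the polynomials of degree at most $k$, and set
\[
 c_0=0,\qquad \chi(t)=\prod_{i=1}^s(1-t/c_i),\qquad \Pi(t)=t\chi(t).
\]
To $p\in\Pol_s$ we assign the coordinates $\xi_j=p(c_j)/\Pi'(c_j)$, $0\le j\le s$. Differentiating $p=\sum_j\xi_j\Pi/(t-c_j)$ gives the familiar formula
\begin{equation}\label{eq:bary}
 \frac{p'(c_i)}{\Pi'(c_i)}=d_i\xi_i+\sum_{\substack{0\le j\le s\\ j\ne i}}\frac{\xi_j}{c_i-c_j},\qquad
 d_i:=\sum_{\substack{0\le j\le s\\ j\ne i}}\frac1{c_i-c_j}=\frac1{c_i}+\frac{\chi''(c_i)}{2\chi'(c_i)},
\end{equation}
for $1\le i\le s$. If $p(0)=0$, then $\A^{-1}$ maps $(p(c_i))_i$ to $(p'(c_i))_i$. These statements hold for any collocation method with positive nodes.

Except in Section~\ref{ss:gauss}, the method is Radau IIA with $s\ge2$. We use the standard facts that $b_s=s^{-2}$, that the quadrature is exact on $\Pol_{2s-2}$, and that
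\[
 \chi(t)={}_2F_1(-s,s;1;t)=\text{const}\cdot(1-t)\,{}_2F_1(1-s,1+s;2;1-t).
\]
In particular $t(1-t)\chi''+(1-t)\chi'+s^2\chi=0$, so that
\begin{equation}\label{eq:d}
 d_i=\frac1{2c_i}\quad(i<s),\qquad d_s=\frac{s^2+1}2 .
\end{equation}
The coefficients of the first hypergeometric series give
\begin{equation}\label{eq:sums}
 \sum_{i<s}\frac1{c_i}=s^2-1,\qquad \sum_{i<s}c_i=\frac{(s-1)^2}{2s-1},\qquad
 \sum_{i<s}c_i^2=\frac{(s-1)(3s^2-6s+2)}{2(2s-1)^2}.
\end{equation}
Those of the second give $\sum_{i<s}(1-c_i)^{-1}=(s^2-1)/2$ and $\sum_{i<s}(1-c_i)^{-2}=(s^2-1)(s^2+5)/12$. The ratio of these two sums is at least $1-c_{s-1}$, whence
\begin{equation}\label{eq:delta}
 1-c_{s-1}\le\frac6{s^2+5}\le\frac23 .
\end{equation}
Finally, the functional
\[
 \E(F):=\sum_{i=1}^sb_iF'(c_i)-F(1)+F(0)
\]
vanishes on $\Pol_{2s-1}$. The choice $F=\chi^2/(t-c_i)$ shows that $\Pi'(c_i)^2=c_i/b_i$.

\begin{lemma}[Loewner form]\label{lem:L}
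Let $g_i=c_i\hat w_i/b_i$. Then $\W$ is admissible if and only if the matrix $L$ with entries
\[
 L_{ij}=\frac{g_i-g_j}{c_i-c_j}\quad(i\ne j),\qquad L_{ii}=2d_ig_i
\]
is positive definite.
\end{lemma}
\begin{proof}
Let $p\in\Pol_s$ with $p(0)=0$, and let $v_i=p(c_i)$. Since $\hat w_i\Pi'(c_i)^2=g_i$, formula \eqref{eq:bary} gives
\[
 2\langle\W\A^{-1}v,v\rangle=2\sum_{i=1}^sg_i\xi_i\Big(d_i\xi_i+\sum_{j\ne i}\frac{\xi_j}{c_i-c_j}\Big)=\langle L\xi,\xi\rangle.\qedhere
\]
\end{proof}

\begin{lemma}[Weighted energy inequality]\label{lem:energy}
Let $p$ be a polynomial of degree at most $s$ with values in a real inner product space. If $\psi$ is affine and positive on $[0,1]$, then $\E(\|p\|^2/\psi)\ge0$. If $p(0)=0$, then $\E(\|p\|^2/t)=0$.
\end{lemma}
\begin{proof}
Suppose that $\psi$ is nonconstant, with zero $t_*\notin[0,1]$, and put $\gamma=\|p(t_*)\|^2/\chi(t_*)^2$. Then $(\|p\|^2-\gamma\chi^2)/\psi\in\Pol_{2s-1}$, and so
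\[
 \E(\|p\|^2/\psi)=\gamma\,\E(\chi^2/\psi)=\gamma/\psi(0)\ge0.
\]
Constant $\psi$ follow by continuity. If $p(0)=0$, then $\|p\|^2/t\in\Pol_{2s-1}$.
\end{proof}

\begin{remark}
The functional $\E$ is a multiple of the divided difference at $0,c_1,c_1,\dots,c_s,c_s$. Divided differences of a function times a square are used by Hein\"avaara \cite{Hein} to characterize matrix monotone functions.
\end{remark}

\section{Admissible weights}\label{s:weights}

\subsection{Weights for every number of stages}

A function $g$ is \emph{operator monotone} on an open interval if $X\le Y$ implies $g(X)\le g(Y)$ for Hermitian matrices of any size with spectra in that interval. We write $g[\,\cdot\,,\cdot\,]$ for divided differences and use two results of Loewner \cite{Loewner}; see also \cite{KA,Simon}.
\begin{itemize}
\item[(L1)] A $C^1$ function $g$ is operator monotone if and only if every matrix $(g[t_i,t_j])_{i,j}$ is positive semidefinite.
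\item[(L2)] A nonnegative operator monotone function on $(0,\infty)$ has the form $u\mapsto\int_{[0,1]}u\,(\sigma u+1-\sigma)^{-1}d\mu(\sigma)$, with $\mu$ a finite positive measure.
\end{itemize}
Let $\K$ be the set of continuous nonincreasing functions $\kappa:(0,1]\to(0,\infty)$ for which $t\kappa(t)$ is operator monotone on $(0,1)$.

\begin{lemma}[Coercivity]\label{lem:coerc}
Let $\kappa\in\K$ be nonconstant and $\hat w_i=b_i\kappa(c_i)$. Then $\kappa'<0$ on $(0,1)$, the left derivative $\kappa'(1)\le0$ exists, and
\begin{equation}\label{eq:coerc}
 2\langle\W\A^{-1}v,v\rangle\ge\kappa(1)v_s^2-\sum_{i=1}^sb_i\kappa'(c_i)v_i^2\qquad\forall v\in\mathbb R^s.
\end{equation}
In particular, $\W$ is admissible.
\end{lemma}
\begin{proof}
The map $u\mapsto t=u/(1+u)$ is operator monotone. Hence (L2) gives, for $0<t<1$,
\[
 \kappa(t)=\int_{[0,1]}\frac{d\mu(\sigma)}{\psi_\sigma(t)},\qquad
 \kappa'(t)=\int_{[0,1]}\frac{1-2\sigma}{\psi_\sigma(t)^2}\,d\mu(\sigma),\qquad
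 \psi_\sigma(t):=\sigma t+(1-\sigma)(1-t).
\]
Since $\kappa$ is bounded near $1$, we have $\mu(\{0\})=0$. Since also $\kappa'\le0$, monotone convergence extends both formulas to $t=1$, with finite values. The measure $\mu$ is not concentrated at $1/2$, so $\kappa''>0$, and therefore $\kappa'<0$ on $(0,1)$.

Take $p\in\Pol_s$ with $p(0)=0$ and $p(c_i)=v_i$. Lemma~\ref{lem:energy} gives $\E(p^2/\psi_\sigma)\ge0$ for $0<\sigma\le1$. Integrating with respect to $\mu$ yields \eqref{eq:coerc}.
\end{proof}

The converse requires no assumption on the form of the weights. Given $\W$, define its \emph{profile} as follows. Interpolate $\log(\hat w_i/b_i)$ at $c_1,\dots,c_{s-1}$, piecewise linearly in $\log t$, and extend by constants to $(0,1]$. Then exponentiate, and normalize the value at $t=1/2$ to $1$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\kappa_n$ be the profiles of admissible weights with $s_n\to\infty$ stages. Then every subsequence has a further subsequence that converges, locally uniformly on $(0,1]$, to an element of $\K$.
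\end{theorem}
\begin{proof}
For distinct $i,j<s$, positivity of the corresponding $2\times2$ minor of $L$ reads
\[
 \frac{(g_i-g_j)^2}{g_ig_j}<\frac{(c_i-c_j)^2}{c_ic_j},\qquad\text{that is,}\qquad|\log(g_i/g_j)|<|\log(c_i/c_j)|.
\]
Thus $\log\kappa_n$, as a function of $\log t$, has slopes in $[-2,0]$. By the Arzel\`a--Ascoli theorem we may assume that $\kappa_n\to\kappa$ locally uniformly, with $\kappa$ positive and nonincreasing. The functions $G_n=t\kappa_n$ and $G=t\kappa$ are locally Lipschitz, uniformly in $n$.

Let $\phi\in C_c(0,1)$ and test $L$, normalized like the profile, with $\xi_i=b_i\phi(c_i)$. Exactness of the quadrature implies that $\sum_ib_i\delta_{c_i}$ converges weakly to Lebesgue measure. Hence $\max_ib_i\to0$, and the diagonal of $L$ contributes nothing in the limit. On $(\operatorname{supp}\phi)^2$ the kernels $G_n[t,r]$ are uniformly bounded, and they converge uniformly away from the line $t=r$. Therefore
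\[
 \iint G[t,r]\,\phi(t)\phi(r)\,dt\,dr\ge0 .
\]
Let $G^\varepsilon$ be the convolution of $G$ with a nonnegative mollifier supported in $(-\varepsilon,\varepsilon)$. Being an average of translates of $G$, it satisfies the same inequality for $\phi\in C_c(\varepsilon,1-\varepsilon)$. Its kernel $G^\varepsilon[t,r]$ is continuous, so all its Loewner matrices are positive semidefinite. By (L1), $G^\varepsilon$ is operator monotone on $(\varepsilon,1-\varepsilon)$. Letting $\varepsilon\to0$ shows that $\kappa\in\K$.
\end{proof}

\begin{theorem}[Characterization]\label{thm:char}
For a continuous function $\kappa:(0,1]\to(0,\infty)$ the following are equivalent:
\begin{itemize}
\item[(i)] the weights $b_i\kappa(c_i)$ are admissible for every $s\ge2$;
\item[(ii)] they are admissible for infinitely many $s$;
\item[(iii)] $\kappa$ is nonconstant and nonincreasing, and $t\kappa(t)$ is operator monotone on $(0,1)$.
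\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:coerc}, (iii) implies (i), which implies (ii). Assume (ii). The nodes become dense, so the profiles converge to $\kappa/\kappa(1/2)$, and $\kappa\in\K$ by Theorem~\ref{thm:rigid}. If $\kappa$ were constant, all entries $L_{ij}$ with $i,j<s$ would be equal. Then $L$ would not be positive definite for $s\ge3$.
\end{proof}

An operator monotone function continues to the upper half-plane with nonnegative imaginary part, so it is affine if it is entire. Thus neither $e^{-\theta t}$ nor $1-\theta t$ belongs to $\K$, however small $\theta>0$ may be.

\subsection{Exponential weights}

We now locate the breakdown. Let $\hat w_i=b_i/\psi(c_i)$ with $\psi\in C^2[0,1]$ positive, and substitute $\xi_i=\zeta_i/g_i$. Then $\langle L\xi,\xi\rangle$ becomes
\begin{equation}\label{eq:J1}
 J(\psi)=2\sum_{i=1}^s\psi(c_i)q_i,\qquad q_i:=\frac{\zeta_i}{c_i}\Big(d_i\zeta_i-\sum_{\substack{1\le j\le s\\ j\ne i}}\frac{\zeta_j}{c_i-c_j}\Big),
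\end{equation}
which is linear in $\psi$. Symmetrizing the double sum, and using \eqref{eq:d} and $(\psi/t)[t,r]=\psi[0,t,r]-\psi(0)/(tr)$, we also have
\begin{equation}\label{eq:J2}
 J(\psi)=\sum_i\frac{\psi'(c_i)}{c_i}\zeta_i^2+\psi(0)\Big(\sum_i\frac{\zeta_i}{c_i}\Big)^2+s^2\psi(1)\zeta_s^2-\sum_{i,j}\psi[0,c_i,c_j]\,\zeta_i\zeta_j .
\end{equation}

\begin{lemma}[Loss of coercivity]\label{lem:loss}
Let $s\ge7$, and let $\psi\in C^2[0,1]$ be positive with $\psi''\ge\frac8{2s-13}\psi'>0$. If $\hat w_i=b_i/\psi(c_i)$ for $i<s$, then $\W$ is not admissible, whatever the value of $\hat w_s$.
\end{lemma}
\begin{proof}
Put $m=1/(s+1)$, $\zeta_i=c_i-m$ for $i<s$, and $\zeta_s=0$. We show that $J(\psi)\le0$.

\textbf{Step 1.} Let $X=\sum\zeta_i$ and $Y=\sum\zeta_i^2$. By \eqref{eq:sums}, $\sum\zeta_i/c_i=0$, and so \eqref{eq:J2} gives
\[
 J(1)=0,\qquad J(t)=X,\qquad J(t^2)=2Y-X^2 .
\]
Write $C_k=\sum_{i<s}c_i^k$. From \eqref{eq:sums} we have $C_2\le\frac34C_1$, $C_1>\frac s2-\frac34$, and $X=C_1-(s-1)m>\frac s2-\frac74$. As $s\ge7$, it follows that $C_1+X\ge\frac34(s-1)$ and
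\[
 Y=C_2-m(C_1+X)\le\tfrac34X.
\]
Consequently $\lambda:=X/(X^2-2Y)$ satisfies $0<\lambda<4/(2s-13)$. The function $\psi_0=t+\lambda t^2$ has $J(\psi_0)=0$.

\textbf{Step 2.} Insert $\zeta_j=\zeta_i-(c_i-c_j)$ in \eqref{eq:J1} and use the sum defining $d_i$. For $i<s$ we obtain
\[
 q_i=\frac{c_i-m}{c_i}\,\eta(c_i),\qquad \eta(t):=s-\frac mt-\frac{1-m}{1-t}.
\]
If $c_i\le m$, then $\eta(c_i)\ge0$, because $m/c_i\le s-1$ by \eqref{eq:sums}. The function $\eta$ is concave with $\eta(m)=s-2>0$, so it has exactly one zero $m'$ in $(m,1)$. Hence $q_i\ge0$ if $c_i\in[m,m']$, and $q_i\le0$ otherwise.

\textbf{Step 3.} Since $\psi''/\psi'>2\lambda\ge\psi_0''/\psi_0'$, the function $\psi$ is a convex function of $\psi_0$. Choose constants $\alpha,\beta$ such that $\psi-\alpha-\beta\psi_0$ vanishes at $m$ and $m'$. This difference is nonpositive on $[m,m']$ and nonnegative elsewhere. Therefore $J(\psi)=J(\psi-\alpha-\beta\psi_0)\le0$.
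\end{proof}

\begin{theorem}[Exponential weights]\label{thm:exp}
\leavevmode
\begin{itemize}
\item[(a)] Let $\theta>0$. The weights $b_ie^{-\theta c_i}$ are admissible if $\theta e^\theta\le(4s-2)/s^2$. They are not admissible if $s\ge7$ and $\theta\ge8/(2s-13)$.
\item[(b)] The weights of the $s$-point right Radau quadrature rule for $e^{-t}\,dt$ on $[0,1]$ are not admissible for any $s\ge11$.
\end{itemize}
\end{theorem}
\begin{proof}
For $\psi=e^{\theta t}$ we have $\psi'(c_i)>\theta$ and $0<\psi[0,c_i,c_j]\le\frac12\theta^2e^\theta$. Moreover, $\sum_{i\le s}c_i=s^2/(2s-1)$. By \eqref{eq:J2} and Cauchy--Schwarz, for $\zeta\ne0$,
\[
 J(\psi)>\theta\Big(1-\frac{\theta e^\theta s^2}{4s-2}\Big)\sum_i\frac{\zeta_i^2}{c_i}.
\]
This and Lemma~\ref{lem:loss} prove (a). Part (b) is proved in Appendix~\ref{ap:flow}.
\end{proof}

\begin{remark}
The cases $s\le10$ were computed numerically in \cite[Section 5]{HLR}. Together with those computations, part (b) shows that the weights used there are admissible precisely for $2\le s\le7$.
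\end{remark}

\section{Error growth}\label{s:growth}

Consider $u'=f(t,u)$ in $\mathbb R^N$, where $f$ is continuous and
\[
 \langle f(t,u)-f(t,\tilde u),u-\tilde u\rangle\le\frac x{\Delta t}\|u-\tilde u\|^2.
\]
The \emph{error growth function} $\varphi_s(x)$ is the supremum of $\|u_1-\tilde u_1\|/\|u_0-\tilde u_0\|$, taken over all $N$, all such $f$, and all pairs of RK steps $u_0\mapsto u_1$ and $\tilde u_0\mapsto\tilde u_1$ with $u_0\ne\tilde u_0$. After rescaling time, the difference $p$ of the two collocation polynomials satisfies $p(0)=u_0-\tilde u_0$, $p(1)=u_1-\tilde u_1$, and
\begin{equation}\label{eq:diss}
 \langle p'(c_i),p(c_i)\rangle\le x\|p(c_i)\|^2,\qquad 1\le i\le s .
\end{equation}
Our upper bounds use only \eqref{eq:diss}. The lower bounds come from the next lemma, which holds for any collocation method with positive nodes.

\begin{lemma}[Realization]\label{lem:real}
Let $x<\min_id_i$, and let $p$ be a complex polynomial of degree at most $s$ with $p(0)\ne0$. Suppose that at each node $c_1,\dots,c_s$ either $p(c_i)=0$ or $\re(p'(c_i)/p(c_i))\le x$. Then $\varphi_s(x)\ge|p(1)/p(0)|$.
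\end{lemma}
\begin{proof}
Let $I=\{i\ge1:p(c_i)\ne0\}$. Put $z_i=p'(c_i)/p(c_i)$ for $i\in I$, and $z_i=-R\le x$ otherwise. Apply the method with $\Delta t=1$ to $u'=z(t)u$, $u(0)=p(0)$, in $\mathbb C=\mathbb R^2$. Here $z$ is continuous, $z(c_i)=z_i$, and $\re z\le x$. By \eqref{eq:bary} the stage equations are
\[
 (d_i-z_i)\xi_i+\sum_{\substack{1\le j\le s\\ j\ne i}}\frac{\xi_j}{c_i-c_j}=-\frac{\xi_0}{c_i},\qquad 1\le i\le s.
\]
Their matrix has the positive definite Hermitian part $\diag(d_i-\re z_i)$, so its principal submatrices are invertible. Divide the rows $i\notin I$ by $R$ and let $R\to\infty$. The limiting system is block triangular and nonsingular, and the coordinates of $p$ solve it. Hence the collocation polynomials converge to $p$.
\end{proof}

\subsection{Radau IIA methods}

Write $c=c_{s-1}$ and $\delta=1-c$. Let $x_s$ be the negative zero of
\[
 Q(x):=s^2-1+2\big(1+\delta(s^2-1)\big)x-4\delta x^2 .
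\]

\begin{theorem}[Sharp error growth]\label{thm:radau}
For the Radau IIA method with $s\ge2$ stages,
\[
 \varphi_s(x)=
 \begin{cases}
 \dfrac{2s}{s^2+1-2x}, & x\le x_s,\\[3ex]
 \dfrac{1+2\delta x}{\sqrt{(1-2cx)\,(1+2\delta x-4\delta x^2/s^2)}}, & x_s<x<\dfrac1{2c}.
 \end{cases}
\]
The supremum is unchanged if only scalar complex equations $u'=z(t)u$ are allowed.
\end{theorem}
\begin{proof}
Put $y=-2x$ and $M=s^2+1+y$. By \eqref{eq:d} and \eqref{eq:delta}, $c\ge1/3$ and $\min_id_i=1/(2c)$. In the stated range, $1+yc>0$ and $M>0$. Furthermore,
\[
 Q(x)=M(1-y\delta)-2(1+yc).
\]
The concave function $Q$ is positive at $0$ and at $1/(2c)$. Hence $Q\le0$ in the first case of the theorem and $Q>0$ in the second.

\textbf{Step 1: upper bound.} For $a>0$ let $\psi(t)=t+a(1-t)$. By Lemma~\ref{lem:energy} and \eqref{eq:diss},
\[
 \|p(1)\|^2-\frac{\|p(0)\|^2}a\le\sum_{i=1}^s\frac{b_i}{\psi(c_i)}\Big(\frac{a-1}{\psi(c_i)}-y\Big)\|p(c_i)\|^2 .
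\]
The function $(a-1)/\psi$ is nondecreasing. All terms with $i<s$ are therefore nonpositive if $a-1\le y\psi(c)$. Using $b_s=s^{-2}$, we conclude that
\begin{equation}\label{eq:upper}
 a(M-a)\|p(1)\|^2\le s^2\|p(0)\|^2\qquad\text{whenever }a>0\text{ and }a(1-y\delta)\le1+yc .
\end{equation}
If $Q\le0$ we may take $a=M/2$, which gives $\varphi_s\le2s/M$. If $Q>0$, then $1-y\delta>0$, and we take
\begin{equation}\label{eq:a}
 a=\frac{1+yc}{1-y\delta}<\frac M2,\qquad\text{for which}\qquad
 a(M-a)=\frac{(1+yc)\big(s^2(1-y\delta)-\delta y^2\big)}{(1-y\delta)^2}.
\end{equation}
In both cases $s/\sqrt{a(M-a)}$ is the asserted value.

\textbf{Step 2: lower bound for $Q\le0$.} Let $p$ have the coordinates $\xi_0=-M/2$, $\xi_s=1$, and $\xi_j=0$ otherwise. By \eqref{eq:bary}, $p'(1)/p(1)=d_s-M/2=x$. Since $\Pi'(0)=1$ and $|\Pi'(1)|=s$, Lemma~\ref{lem:real} gives $\varphi_s\ge2s/M$.

\textbf{Step 3: lower bound for $Q>0$.} Let $a$ be as in \eqref{eq:a}, so that $\psi(c)=c+a\delta$ and $a/\psi(c)=1+yc$. For $\rho\in\mathbb C\setminus\{0\}$ let $p$ have the coordinates
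\[
 \xi_0=a(\rho-1),\qquad \xi_{s-1}=-\psi(c)\rho,\qquad \xi_s=1,\qquad \xi_j=0\ \text{ otherwise}.
\]
Formula \eqref{eq:bary} gives
\[
 \frac{p'(1)}{p(1)}=\frac{s^2+1}2-a-\frac{c\rho}\delta,\qquad
 \frac{p'(c)}{p(c)}=-\frac1{2c}-y+\frac1{c\delta\rho}.
\]
Both have real part $x$ provided that
\[
 \re\rho=r_1:=\frac{\delta(M-2a)}{2c},\qquad \re\frac1\rho=r_2:=\frac{\delta(1+yc)}2 .
\]
The numbers $r_1,r_2$ are positive, and $r_1r_2\le1$ by Lemma~\ref{lem:ineq} in Appendix~\ref{ap:ineq}. So there is a $\rho$ with $\re\rho=r_1$ and $|\rho|^2=r_1/r_2$, and it satisfies both conditions. For this $\rho$,
\[
 |\rho-1|^2=1+\frac{r_1}{r_2}-2r_1=1+(M-2a)\frac{1-y\delta}{1+yc}=\frac{M-a}a .
\]
Thus $|p(1)/p(0)|^2=s^2/(a(M-a))$, and Lemma~\ref{lem:real} completes the proof.
\end{proof}

\begin{corollary}[Many stages]\label{cor:limit}
For every $x<1/2$, the Radau IIA methods satisfy
\[
 \sup_{s\ge2}\varphi_s(x)=\lim_{s\to\infty}\varphi_s(x)=\frac1{\sqrt{1-2x}}.
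\]
\end{corollary}
\begin{proof}
The choice $a=1+y$ is allowed in \eqref{eq:upper}, and gives $\varphi_s(x)\le(1-2x)^{-1/2}$. By \eqref{eq:delta}, $\delta\to0$ and $Q(x)\to\infty$ as $s\to\infty$. The second formula of Theorem~\ref{thm:radau} then yields the limit.
\end{proof}

For $x<0$, the worst-case contraction factor for many stages is therefore larger than the factor $1/(1-x)$ of backward Euler. This parallels Theorem~\ref{thm:char}: the estimate $e^x$ for the exact flow comes from an exponential weight, which the method does not inherit.

\subsection{Gauss methods}\label{ss:gauss}

In this subsection $b_i,c_i,\chi,d_i,\E$, and $\varphi_s$ refer to the $s$-stage Gauss method. Let $\epsilon=\min_i|c_i-\frac12|$.

\begin{theorem}\label{thm:gauss}
For the Gauss method with $s\ge1$ stages, $\varphi_s(x)=1$ for $x\le0$, and
\[
 \varphi_s(x)=\frac{2+\beta}{2-\beta},\qquad \beta=\frac{2x}{1+\sqrt{1+4\epsilon^2x^2}},\qquad\text{for }0<x<\frac2{1-4\epsilon^2}.
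\]
In particular, all Gauss methods with an odd number of stages have the error growth function of the implicit midpoint rule.
\end{theorem}
\begin{proof}
Let $r=t-\frac12$. Now $\E$ vanishes on $\Pol_{2s}$, and $\chi$ is even or odd in $r$, with $|\chi(1)|=1$. Legendre's equation gives $\chi''/(2\chi')=4r/(1-4r^2)$ and $d_i=2/(1-4r^2)$ at the nodes. For $x\le0$, the identity $\E(\|p\|^2)=0$ gives $\varphi_s\le1$, and Lemma~\ref{lem:real} with $p=\chi$ gives equality.

Let $x>0$, so that $0<\beta<2$ and $\beta=x(1-\beta^2\epsilon^2)$. Put $\kappa=(1-\beta r)/(1+\beta r)$, and let $\gamma\ge0$ be the value of $\|p\|^2/\chi^2$ at the pole of $\kappa$. Then $\kappa(\|p\|^2-\gamma\chi^2)\in\Pol_{2s}$. With the arguments of $\kappa$ referring to $t$, this gives
\[
 \E(\kappa\|p\|^2)=\gamma\big(\kappa(0)-\kappa(1)\big)\ge0.
\]
At every node, $\kappa'/\kappa=-2\beta/(1-\beta^2r^2)\le-2x$. Hence \eqref{eq:diss} implies $\kappa(1)\|p(1)\|^2\le\kappa(0)\|p(0)\|^2$, which is the upper bound.

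For odd $s$ we have $\epsilon=0$ and $\beta=x$, and the lower bound follows from Lemma~\ref{lem:real} with $p=(1+\beta r)\chi/r$. For even $s$ take $p=(1+\beta r)(r-\mathrm i\sigma)\chi/(r^2-\epsilon^2)$ with $\sigma$ real. At $r=\pm\epsilon$,
\[
 \re\frac{p'}p=x\pm\Big(\frac\epsilon{\epsilon^2+\sigma^2}-T\Big),\qquad
 T:=\frac1{2\epsilon}-\frac{4\epsilon}{1-4\epsilon^2}+x\beta\epsilon .
\]
We have $T>0$, because $\epsilon^2\le\sum_ib_i(c_i-\frac12)^2=\frac1{12}$. We have $T<1/(2\epsilon)$, because $x\beta<4/(1-4\epsilon^2)$. So $\sigma$ can be chosen to make the bracket vanish. Since $|p(1)/p(0)|=(2+\beta)/(2-\beta)$, Lemma~\ref{lem:real} gives the lower bound.
\end{proof}

\section{Examples}\label{s:examples}

We first return to preconditioning. For $t_0\ge0$ and $0<\vartheta\le1$, the function $\kappa(t)=(t+t_0)^{-\vartheta}$ is a positive mixture of functions $1/(t+\lambda)$ with $\lambda\ge0$, and so it lies in $\K$. With $\hat w_i=b_i\kappa(c_i)$, Lemma~\ref{lem:coerc} shows that the form \eqref{eq:form} satisfies
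\[
 \boldsymbol a(\boldsymbol v,\boldsymbol v)\ge\frac\vartheta{2(1+t_0)}\sum_{i=1}^s\hat w_i\big(\tau\|V_i\|^2+\nu\|\nabla V_i\|^2\big)
\]
for every $s\ge2$. The hypothesis of \cite[Lemma 1]{HLR} thus holds for these weights at all orders. The case $t_0=0$, $\vartheta=1$ is the classical one of \cite{Dekker}. The continuity constant of \eqref{eq:form} still depends on $s$, and we do not claim iteration counts that are independent of $s$.

Next, consider the unforced Navier--Stokes equations with viscosity $\nu(t)\ge\nu_0>0$, discretized by Radau IIA and a conforming mixed method with skew-symmetric convection. Let $\lambda_h$ be the smallest discrete Stokes eigenvalue. The velocity satisfies \eqref{eq:diss} in $L^2$ with $x=-\nu_0\lambda_h\Delta t$, and so
\[
 \|u_h^{n+1}\|\le\varphi_s(x)\|u_h^n\|\le(1+2\nu_0\lambda_h\Delta t)^{-1/2}\|u_h^n\| .
\]
For $x\le x_s$ the extremal coefficients in Step 2 of the proof of Theorem~\ref{thm:radau} are real. In that range the first inequality is therefore sharp already for the Stokes equations with time-dependent viscosity.

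Finally, we evaluate Theorem~\ref{thm:radau} for small $s$. For $s=2$ we have $c=1/3$ and $x_2=(9-3\sqrt{17})/8$. The two branches are
\[
 \frac4{5-2x}\qquad\text{and}\qquad\frac{3+4x}{\sqrt{(3-2x)(3+4x-2x^2)}},
\]
in agreement with \cite[Section IV.12]{HW}. For the fifth-order method, $s=3$, we have $c=(4+\sqrt6)/10$, and $\varphi_3(x)=3/(5-x)$ for $x\le x_3\approx-0.894$.

\appendix
\section{Proof of Theorem~\ref{thm:exp}(b)}\label{ap:flow}

We deform the ordinary Radau rule into the weighted one and then apply Lemma~\ref{lem:loss}. The equation of motion for the nodes is of a known type \cite{IM}; we derive what is needed.

For $0\le\theta\le1$, let $\phi$ be the monic orthogonal polynomial of degree $s-1$ for $(1-t)e^{-\theta t}\,dt$ on $[0,1]$. Let $h$ be its squared norm, $z_1<\dots<z_{s-1}$ its zeros, and $z_s=1$. The associated weights $w_j$ satisfy
\begin{equation}\label{eq:quad}
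 \sum_{j=1}^sw_jG(z_j)=\int_0^1G(t)e^{-\theta t}\,dt\qquad\forall G\in\Pol_{2s-2}.
\end{equation}
All these quantities are smooth in $\theta$. At $\theta=0$ we have $z_j=c_j$ and $w_j=b_j$. The weights in question are those at $\theta=1$.

\textbf{Step 1.} Define
\[
 a_0=\frac{\phi(0)^2}h,\qquad a_1=\frac{w_s\phi(1)^2}h=\frac1h\int_0^1\phi^2e^{-\theta t}\,dt,\qquad N(t)=\frac{a_0}t+\frac{a_1}{1-t}.
\]
We integrate $(Ge^{-\theta t})'$ over $[0,1]$ for four choices of $G$. For $G=(1-t)\phi^2$, applying \eqref{eq:quad} to $G'$ gives $a_0=a_1+\theta$. For $G=t(1-t)\phi^2$, orthogonality gives $(2s-a_1)h=\theta\int_0^1Ge^{-\theta t}dt\in[0,h]$, so that $a_1\ge2s-1$. Now fix $i<s$ and put $F=(1-t)\phi^2/(t-z_i)^2$. The choices $G=(t-z_i)F$ and $G=F$, with \eqref{eq:quad} applied to $G'-\theta G$, give
\begin{equation}\label{eq:ladder}
 w_iF(z_i)=hN(z_i),\qquad w_i(F'-\theta F)(z_i)=hN'(z_i).
\end{equation}

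\textbf{Step 2.} Differentiate \eqref{eq:quad} in $\theta$ with $G$ held fixed, and denote this derivative by a dot. For $G=(t-z_i)F$ we obtain $w_i\dot z_iF(z_i)=-h$, by orthogonality. For $G=F$ we obtain $\dot w_iF(z_i)+w_i\dot z_iF'(z_i)=-w_iz_iF(z_i)$, because $tF\in\Pol_{2s-2}$. In view of \eqref{eq:ladder},
\[
 \dot z_i=V(z_i),\qquad \frac d{d\theta}\log\big(w_ie^{\theta z_i}\big)=V'(z_i),\qquad V(t):=-\frac1{N(t)}=-\frac{t(1-t)}{a_0-\theta t}.
\]
Let $\Phi_\theta:[0,1]\to[0,1]$ be the flow of the $\theta$-dependent vector field $V$, and write $\Phi=\Phi_1$. Then $z_i=\Phi_\theta(c_i)$ and $\partial_\theta\log\Phi_\theta'=V'(\Phi_\theta)$. Hence, at $\theta=1$,
\[
 w_i=\frac{b_i}{\psi(c_i)}\quad(i<s),\qquad \psi:=\frac{e^{\Phi}}{\Phi'} .
\]

\textbf{Step 3.} Let $s\ge11$, so that $a_1\ge21$. We have $V'(0)=-1/a_0$, $V'(1)=1/a_1$, and
\[
 0<V''=\frac{2a_0a_1}{(a_0-\theta t)^3}\le\frac1{10},\qquad 0\le V'''=\frac{3\theta V''}{a_0-\theta t}\le\frac{V''}7 .
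\]
Thus $|V'|\le1/21$ and $0.95\le\Phi_\theta'\le1.05$. The functions $n_\theta:=\Phi_\theta''/\Phi_\theta'$ satisfy $n_0=0$ and $\partial_\theta n_\theta=V''(\Phi_\theta)\Phi_\theta'$. With $n:=n_1$ it follows that $0\le n_\theta\le n\le0.105$, and
\[
 n'=\int_0^1\Big(V'''(\Phi_\theta)(\Phi_\theta')^2+V''(\Phi_\theta)\Phi_\theta'n_\theta\Big)d\theta\le(0.15+0.105)\,n=0.255\,n .
\]
For $\ell=\log\psi$ we therefore have $0<\ell'=\Phi'-n\le\Phi'$ and $\ell''\ge n(\Phi'-0.255)\ge0$. Consequently
\[
 \frac{\psi''}{\psi'}=\ell'+\frac{\ell''}{\ell'}\ge\Phi'-\frac{0.255\,n}{\Phi'}>0.92>\frac89\ge\frac8{2s-13}.
\]
Lemma~\ref{lem:loss} now shows that the weights are not admissible. \qed

\section{An inequality used in the proof of Theorem~\ref{thm:radau}}\label{ap:ineq}

\begin{lemma}\label{lem:ineq}
In Step 3 of the proof of Theorem~\ref{thm:radau}, $r_1r_2\le1$.
\end{lemma}
\begin{proof}
Put $v=\delta(1+yc)$ and $k=1/c\le3$. Since $1-v=c(1-y\delta)>0$, we have $0<v<1$. By \eqref{eq:delta}, $\delta s^2\le1+5c$. Hence
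\[
 \delta a=\frac{cv}{1-v},\qquad \delta M=\delta s^2+\frac{v-\delta^2}c\le1+5c+\frac{v-\delta^2}c .
\]
Using $\delta/c=k-1$, we find
\[
 4r_1r_2=\frac vc(\delta M-2\delta a)\le4v+3kv-k^2v(1-v)-\frac{2v^2}{1-v}.
\]
With $u=k(1-v)\le3(1-v)$, it therefore suffices to show that
\[
 v\,u(3-u)\le4(1-v)^2+2v^2 .
\]
If $v\le1/2$, the left-hand side is at most $9/8$, while the right-hand side is always at least $4/3$. If $v\ge1/2$, then $u\le3(1-v)\le3/2$, so the left-hand side is at most $9v^2(1-v)$. The claim then follows from
\[
 4(1-v)^2+2v^2-9v^2(1-v)=(3v-2)^2(1+v)\ge0.\qedhere
\]
\end{proof}

\end{document}
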